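# Offline Assortment Optimization under Markov Chain Choice: Exact Coverage and a Sharp 1/e Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller must choose at most $K$ items using only a log of past assortments and purchases. Known guarantees under partial coverage require either that the optimal assortment itself was logged or that customers follow the multinomial logit (MNL) model. We study the more general Markov chain choice model under an arbitrary logging policy. We introduce a *span coverage coefficient* $C(s)$ and show that, for every interior model, it is finite exactly when the log identifies the sales of $s$. Likelihood-based pessimism has regret of order $\sqrt{C(s^*)/n}$, even if the optimal assortment $s^*$ was never offered. We then determine how much of this guarantee can be obtained in polynomial time. A semidefinite relaxation earns a fraction $1/e-\varepsilon$ of the optimal revenue, and no efficient algorithm earns $1/e+\varepsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A known model allows $1/2-\varepsilon$, so partial coverage has a computational cost of its own. Without a cardinality constraint, vanishing regret is attainable in polynomial time when the subsets of $s^*$ are covered.

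## 1 Introduction

Sales logs contain few of the assortments that a seller could offer. An offline method must therefore work without learning the whole choice model. Dong et al. (2023) proposed PASTA, which maximizes the worst-case revenue over a likelihood confidence region. Their bound, and its extension to general models (Dong et al., 2025), requires $s^*$ to be logged as a whole. Their max–min problem is solved by an alternating procedure with no optimality guarantee.

For MNL, Han et al. (2025) removed both limitations: it suffices that each item of $s^*$ appears in the log, and pessimism can be applied item by item. This works because MNL has no substitution pattern to learn. Once substitution is unknown, item coverage fails (Theorem 5.2).

The Markov chain model (Blanchet et al., 2016) is a natural setting for unknown substitution. It contains MNL, has a substitution rate for each ordered pair of items, and admits efficient planning algorithms.

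**Research Question:** *When substitution is unknown, what must a log contain, and how much revenue can an efficient algorithm extract from it?*

**Major Contributions.** We answer both parts for Markov chain choice.

1. *Coverage.* The coefficient $C(s^*)$ replaces the inverse probability of logging $s^*$ in the regret of PASTA (Theorem 5.1), and we prove corresponding lower bounds (Theorem 5.2). Under random stockouts, it suffices that every *pair* of optimal items is sometimes planned together (Theorem 6.1).
2. *Computation.* Our main result, Theorem 5.3, shows that the best polynomial-time approximation ratio is $1/e$. The hardness holds on instances whose optimum is trivial to find once the model is known. Theorem 5.4 gives vanishing regret in the unconstrained case.

**Paper Organization.** Sections 2 and 3 give related work and the model. Section 4 defines span coverage, Section 5 states the main theorems, and Section 6 treats stockouts. Section 7 presents the algorithm. The remaining proofs are in the appendices.

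## 2 Related Work

**Offline Assortment Optimization.** The closest works are Dong et al. (2023, 2025) and Han et al. (2025). Item-wise pessimism has since been extended to distribution shift (Lu et al., 2026) and to contextual MNL with prices (Zhang et al., 2026). Bounds specific to MNL remain sharper than ours on that subclass. Sturt (2021) studies max–min optimization over the ranking models consistent with past sales.

**Markov Chain Choice.** With known parameters, the unconstrained problem is solvable in polynomial time (Blanchet et al., 2016; Feldman and Topaloglu, 2017). The cardinality-constrained problem is APX-hard and has a $(1/2-\varepsilon)$-approximation (Désir et al., 2020). Gupta and Hsu (2017) identify all parameters from designed families of assortments. Désir et al. (2024) study robust optimization with row-wise uncertainty, a structure that confidence regions from arbitrary logs lack.

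**Pessimism in Offline Learning.** Guarantees that depend only on the coverage of the comparator are standard in offline reinforcement learning (Jin et al., 2021). Balkanski et al. (2017) give information-theoretic barriers to optimization from samples. Our barrier is computational: the data do suffice to find a near-optimal assortment.

## 3 Preliminary

The items are $[N]$, and $0$ denotes no purchase. Revenues $r_j\in[0,1]$ are known, and $r_0=0$. We write $\mathbf e_a$ for coordinate vectors, and $\lesssim$ hides absolute constants.

A model $\theta=(\lambda,\rho)$ describes a random walk. It starts at item $j$ with probability $\lambda_j$ and moves from item $i$ to item $j$ with probability $\rho_{ij}$. The remaining probabilities, $\lambda_0$ and $\rho_{i0}$, lead to the absorbing state $0$. A customer offered $s$ chooses the first state of the walk in $s\cup\{0\}$. The law of this choice is the *sales vector* $p(s;\theta)\in\mathbb R^{N+1}$, and the value of $s$ is $\mathcal V(s;\theta)=r^\top p(s;\theta)$. MNL is the case $\rho_{ij}=\lambda_j$.

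We omit $\theta$ when it is the true model $\theta^*$. Let $\mathbb S=\{s:|s|\le K\}$ and $s^*\in\arg\max_{s\in\mathbb S}\mathcal V(s)$. The data are $n$ independent pairs $(S_t,A_t)$ with $S_t\sim\pi$ and $A_t\sim p(S_t)$. The logging policy $\pi$ is an arbitrary unknown distribution on subsets of $[N]$.

**Assumption 3.1.** For known $\gamma,\mu\in(0,1]$:

(I) [Abandonment] $\theta^*\in\Theta=\{\theta:\rho_{i0}\ge\gamma\text{ for all }i\in[N]\}$.

(II) [First-Choice Demand] $\lambda_j\ge\mu$ for all $j\in[N]$.

Part (I) is in force throughout. Both constants may be inverse polynomial in $N$, and our approximation ratio depends on neither.

Let $G=(I-\rho)^{-1}$ and $m=\lambda G$ count expected visits, with $\lambda$ and $m$ as row vectors. The row sums of $G$ are at most $1/\gamma$. For the walk run until it reaches $0$, define
$$h_j(a)=\mathbb P_a(\text{visit }j)=\frac{G_{aj}}{G_{jj}},\qquad b_j=\mathbb P(\text{visit }j)=\frac{m_j}{G_{jj}},\qquad g_j(a)=h_j(a)-b_j,$$
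with $h_j(0)=0$. Thus $g_j\in[-1,1]^{N+1}$, and $\lambda_j\le p_j(s)\le b_j=p_j(\{j\})$ for $j\in s$.

## 4 Pessimistic Offline Assortment Optimization with Span Coverage

All assortments containing $j$ have sales vectors in one hyperplane. This is a form of the balance equations of Feldman and Topaloglu (2017). We also need a stability estimate.

**Lemma 4.1.** *Let $\theta\in\Theta$ and $s\subseteq[N]$.*

*(I) $g_j^\top p(s;\theta)=0$ for every $j\in s$.*

*(II) For every $f\in[-1,1]^{N+1}$ with $f_0=0$, there are $(y_j)_{j\in s}$ with $\max_a\sum_{j}|y_j|h_j(a)\le2/\gamma$ such that every probability vector $x$ on $s\cup\{0\}$ satisfies*
$$f^\top(x-p(s;\theta))=\sum_{j\in s}y_j\,g_j^\top x .$$
*In particular, $|y_j|\le 2/\gamma$.*

*Proof.* The walk cannot visit $j$ before entering $s\cup\{0\}$. The strong Markov property gives $b_j=h_j^\top p(s;\theta)$, which is (I).

Let $F(a)$ be the expectation of $f$ at the first state in $s\cup\{0\}$, starting from $a$. Then $F-\rho F$ vanishes outside $s$ and is bounded by $2$. Since $F=G(F-\rho F)$, we have $F=\sum_{j\in s}y_jh_j$ with $y_j=G_{jj}(F-\rho F)_j$. Moreover, $\sum_j|y_j|h_j(a)\le2\sum_jG_{aj}\le 2/\gamma$. Finally, $f^\top x=F^\top x=\sum_jy_j(g_j^\top x+b_j)$. Subtract the same identity for $p(s;\theta)$. ∎

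**Definition 4.2 (Span Coverage).** With $S\sim\pi$, let
$$C(s)=\inf\Big\{\mathbb E\big[\max_{j\in s}w_j(S)^2\big]\ :\ \mathbb E\big[w_j(S)\mathbb 1\{j\in S\}\,p(S)\big]=p(s)\ \text{ for all }j\in s\Big\}.$$
The weights may be negative. We set $C(s)=\infty$ if no weights exist, and $C(\emptyset)=0$.

Thus $s$ is covered if, for each of its items, $p(s)$ lies in the span of the logged sales vectors of assortments containing that item. The choice $w_j(S)=\mathbb 1\{S=s\}/\pi(s)$ shows that $C(s)\le1/\pi(s)$.

Let $\Sigma_j=\mathbb E[\mathbb 1\{j\in S\}p(S)p(S)^\top]$. Let $C_j(s)$ be the least $c$ such that $(v^\top p(s))^2\le c\,v^\top\Sigma_jv$ for all $v$, or $\infty$ if there is none. Then
$$\max_{j\in s}C_j(s)\le C(s)\le\sum_{j\in s}C_j(s).\tag{1}$$
The first inequality is Cauchy–Schwarz. For the second, take $w_j(S)=\mathbb 1\{j\in S\}p(S)^\top\Sigma_j^\dagger p(s)$.

Write $\widehat L_n(\theta)=-\frac1n\sum_t\log p_{A_t}(S_t;\theta)$. The rule of Dong et al. (2023) is
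$$\widehat s_{\rm PASTA}\in\arg\max_{s\in\mathbb S}\min_{\theta\in\Omega_n}\mathcal V(s;\theta),\qquad \Omega_n=\Big\{\theta\in\Theta:\widehat L_n(\theta)\le\min_\Theta\widehat L_n+\alpha_n\Big\}.$$
We use $\alpha_n=c_0\,[N^2\log(2nN/\gamma)+\log(1/\delta)]/n$ for a large absolute constant $c_0$.

## 5 Theoretical Results

### 5.1 Statistical Guarantees

**Theorem 5.1.** *With probability at least $1-\delta$, every $s\in\mathbb S$ satisfies*
$$\mathcal V(s)-\mathcal V(\widehat s_{\rm PASTA})\lesssim\gamma^{-1}\sqrt{C(s)\,\alpha_n}.$$

*Proof.* On the event of Lemma B.1, $\theta^*\in\Omega_n$. As in Dong et al. (2023), the left side is then at most $\max_{\theta\in\Omega_n}\{\mathcal V(s)-\mathcal V(s;\theta)\}$.

Fix $\theta\in\Omega_n$. Apply Lemma 4.1(II) in the model $\theta$, with $f=r$ and $x=p(s)$. Substitute weights from Definition 4.2 and use Lemma 4.1(I) in the model $\theta$:
$$\begin{aligned}\mathcal V(s)-\mathcal V(s;\theta)&=\mathbb E\sum_{j\in s\cap S}y_jw_j(S)\,(h_j^\theta)^\top\big(p(S)-p(S;\theta)\big)\\&\le\frac2\gamma\,\mathbb E\Big[\max_j|w_j(S)|\,\|p(S)-p(S;\theta)\|_1\Big].\end{aligned}$$
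Cauchy–Schwarz and Lemma B.1 finish the proof. ∎

The next theorem shows that $C(s)$ governs the estimation of sales under every logging policy. It also shows that the dependence of the regret on $C$ and $n$ is minimax optimal up to logarithms.

**Theorem 5.2.**

*(I) Let $\theta^*$ be interior: $\lambda_a\ge\mu$ for $0\le a\le N$, all $\rho_{ij}>0$, and all $\rho_{i0}>\gamma$. Fix any $\pi$ and any nonempty $s$.*

- *If $C(s)=\infty$, some $\theta'\in\Theta$ generates the same data law as $\theta^*$ but has $p(s;\theta')\ne p(s)$.*
- *If $C(s)<\infty$ and $n$ is large enough, some $\theta'\in\Theta$ has an $n$-sample law within total variation $1/2$ of the true one, while $\|p(s;\theta')-p(s)\|_1\ge\gamma\sqrt{\mu C(s)/(32|s|n)}$.*

*(II) For every $n$ and $C\in[3,\infty]$, there are two instances with $N=K=2$, $\gamma=\mu=1/4$ and $C(s^*)\le C$, in which each item is offered with probability at least $1/2$, such that every method has expected regret $\gtrsim\min\{1,\sqrt{C/n}\}$ on one of them.*

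Taking $C=\infty$ in (II) shows that item coverage does not suffice.

### 5.2 Computational Guarantees

Our algorithm also uses the stand-alone demands of the comparator's items. We therefore set $C^+(s)=\max\{C(s),\max_{j\in s}C(\{j\})\}$.

**Theorem 5.3 (The 1/e Threshold).** *Suppose Assumption 3.1 holds, and fix $\varepsilon\in(0,1/4)$.*

*(I) Algorithm 1 runs in time polynomial in its input length and $N^{O(\varepsilon^{-1}\log(1/\varepsilon))}$. With probability at least $1-\delta$ over the data, its randomized output $\widehat s\in\mathbb S$ satisfies*
$$\mathbb E[\mathcal V(\widehat s)\mid\text{data}]\ge\frac{1-4\varepsilon}{e}\,\mathcal V(s)$$
*for every $s\in\mathbb S$ such that $n\ge c\,C^+(s)^2N^{10}\log(2N/\delta)/(\varepsilon^4\mu^6\gamma^6)$. Here $c$ is an absolute constant.*

*(II) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm with time and sample size polynomial in $N$, $1/\gamma$, $1/\mu$, $C$ and the encoding length of $r$ returns $\widehat s\in\mathbb S$ with*
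$$\mathbb E\,\mathcal V(\widehat s)\ge(1/e+\varepsilon)\,\mathcal V(s^*)$$
*whenever $C^+(s^*)\le C$. This holds even if the algorithm is given $\pi$ and the exact sales vectors of all logged assortments.*

By Theorem 5.1, PASTA achieves ratio $1-\varepsilon$ on these hard instances from polynomially many samples. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it has no polynomial-time implementation for Markov chain choice.

The unconstrained problem behaves differently.

**Theorem 5.4.** *Suppose Assumption 3.1 holds, $K=N$, and $C(s)\le C$ for every $s\subseteq s^*$. For any $\varepsilon\in(0,1)$, an assortment with regret at most $\varepsilon$ can be found with probability $1-\delta$, using time and samples polynomial in $N$, $C$, $1/\gamma$, $1/\mu$, $1/\varepsilon$ and $\log(1/\delta)$.*

## 6 Application: Random Stockouts

Span coverage can be verified from the logging policy alone. Suppose the seller plans a random assortment $T$ with an arbitrary distribution. Each planned item is independently unavailable with probability $\sigma\in(0,1)$, and $S$ consists of the rest. Only $S$ is recorded.

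**Theorem 6.1.** *Suppose Assumption 3.1 holds and $\mathbb P(\{i,j\}\subseteq T)\ge q$ for all $i,j\in s^*$. Then every $s\subseteq s^*$ satisfies*
$$C^+(s)\le\frac{9K}{q\,\sigma(1-\sigma)^2\mu^2\gamma^2}.$$

Pair coverage therefore suffices for Theorems 5.1, 5.3(I) and 5.4. Nothing is required about how often other items are planned. For example, if $T=[N]$ and $\sigma=1/2$, then $1/\pi(s^*)=2^N$, whereas $C(s^*)\le72K/(\mu\gamma)^2$. The hard instances of Theorem 5.3(II) are also logs with stockouts and pair coverage.

## 7 Lifted Pessimism Algorithm

Suppose the log consists of all singletons and the edges of a graph. The covered assortments are then its cliques, so searching among them is impractical. Instead, we optimize over a moment relaxation (Lasserre, 2001) of the covered sales vectors. We prove that the mean of every feasible solution nearly satisfies the sales constraints of the *true* model, including constraints that the log does not identify. That mean can then be rounded.

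---
**Algorithm 1: Lifted Pessimism**

Set $\eta=\varepsilon\mu$ and $\Lambda=(1+\varepsilon)^2$. Let $d$ be the least integer $d\ge0$ with $(2d+2)^{1/(2d+1)}\le1+\varepsilon$.

1. Compute the boxes $\mathcal B_j$ of Lemma 7.1.
2. For each $j$, find $\beta_j\in[0,1]$ with $(1-\beta_j)\mathbf e_0+\beta_j\mathbf e_j\in\mathcal B_j$, and put $\bar b_j=\beta_j+\eta$. Discard $j$ if no such $\beta_j$ exists.
3. Solve (2), and put $\bar x_j=\widetilde{\mathbb E}x_j$ and $\nu_j=\bar x_j/(\Lambda\bar b_j)$. Discarded items have $\nu_j=0$.
4. Make $K$ independent draws. Each yields item $j$ with probability $\nu_j/K$, and nothing with the remaining probability. Return the set of drawn items.
---

### 7.1 Coverage Box Computation

**Lemma 7.1.** *Under Assumption 3.1, given $\eta>0$, one can compute in polynomial time vectors $\ell_{j0},\dots,\ell_{jN}\in\mathbb R^{N+1}$ for each item $j$. Let $\mathcal B_j=\{x:\max_i|\ell_{ji}^\top x|\le1\}$. With probability at least $1-\delta$, for all $j$:*

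*(I) $g_j=\sum_ic_{ji}\ell_{ji}$ for some coefficients with $\sum_i|c_{ji}|\le\eta$. Hence $|g_j^\top x|\le\eta$ on $\mathcal B_j$.*

*(II) $p(s)\in\mathcal B_j$ whenever $j\in s$ and $C(s)\le C_n$, where $C_n\asymp\eta^2\mu\gamma^3N^{-5}\sqrt{n/\log(2N/\delta)}$.*

We work on this event for the rest of the section. Since $g_j^\top((1-\beta_j)\mathbf e_0+\beta_j\mathbf e_j)=\beta_j-b_j$, every retained item has $b_j\le\bar b_j\le(1+2\varepsilon)b_j$.

### 7.2 Sales Vector Computation

Introduce a variable $x_j$ for each retained item. Set $x_j=0$ for discarded items, and $x_0=1-\sum_jx_j$. We optimize over linear functionals $\widetilde{\mathbb E}$ on polynomials of degree at most $2d+2$ that have $\widetilde{\mathbb E}1=1$ and take values in $[-1,1]$ on monomials:
$$\begin{aligned}\max\quad&\sum_jr_j\widetilde{\mathbb E}x_j\\ \text{subject to}\quad&\widetilde{\mathbb E}[P^2]\ge0&&\text{for }\deg P\le d+1,\\&\widetilde{\mathbb E}[x_j(1\pm\ell_{ji}^\top x)P^2]\ge0&&\text{for }\deg P\le d\text{ and all }i,j,\\&\sum_{j\text{ retained}}\widetilde{\mathbb E}x_j/\bar b_j\le K.\end{aligned}\tag{2}$$
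This is a semidefinite program of size $N^{O(d)}$. Its second line of constraints relaxes the requirement that either $x_j=0$ or $x\in\mathcal B_j$. Adding the two signs gives $\bar x_j\ge0$. Also $\sum_j\nu_j\le K$, so Step 4 is well defined.

**Lemma 7.2 (Low-Degree Maximum Principle).** *Every feasible solution of (2) satisfies $\sum_ah_k(a)\bar x_a\le\Lambda b_k$ for all $k\in[N]$.*

*Proof.* Let $u_j=\sum_ah_j(a)x_a/b_j$ and $\kappa=1+\varepsilon$. By Lemma 7.1(I),
$$b_j(\kappa-u_j)=\varepsilon b_j-g_j^\top x=\sum_i|c_{ji}|\big(1-\operatorname{sgn}(c_{ji})\ell_{ji}^\top x\big)+\Big(\varepsilon b_j-\sum_i|c_{ji}|\Big).$$
The last constant is nonnegative because $b_j\ge\mu$. Hence
$$\widetilde{\mathbb E}[x_j(\kappa-u_j)P^2]\ge0\qquad\text{whenever }\deg P\le d.\tag{3}$$

Take $\Phi(u)=u^{2d+2}/(2d+2)-\kappa^{2d+1}u$, and let $D(u,v)=\Phi(u)-\Phi(v)-\Phi'(v)(u-v)$. Taylor's formula gives
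$$-\Phi'(u)=(2d+1)(\kappa-u)\int_0^1\big[(u+t(\kappa-u))^d\big]^2dt,$$
$$D(u,v)=(2d+1)\int_0^1(1-t)\big[(u-v)(v+t(u-v))^d\big]^2dt .$$
By (3), the first identity implies $\widetilde{\mathbb E}[x_j\Phi'(u_j)]\le0$. The second implies $\widetilde{\mathbb E}D(u,v)\ge0$ whenever $u$ and $v$ are affine in $x$.

Lemma B.2(I) provides the polynomial identity
$$m_k\Phi(u_k)=\sum_jG_{jk}\Big[x_j\Phi'(u_j)-\lambda_jD(0,u_j)-\sum_im_i\rho_{ij}D(u_i,u_j)\Big].$$
Therefore $\widetilde{\mathbb E}\Phi(u_k)\le0$. With $\bar u_k=\widetilde{\mathbb E}u_k$, we obtain
$$\Phi(\bar u_k)=\widetilde{\mathbb E}\Phi(u_k)-\widetilde{\mathbb E}D(u_k,\bar u_k)\le0.$$
This forces $\bar u_k\le\kappa(2d+2)^{1/(2d+1)}\le\Lambda$. ∎

The ratio $h_j(a)/b_j$ is the Martin kernel of the chain. At $d=0$ the argument loses a factor of two, as does the capacity estimate of Benjamini et al. (1995). Higher degrees remove that loss.

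### 7.3 Assortment Computation

*Proof of Theorem 5.3(I).* The sample size condition gives $C^+(s)\le C_n$. So every item of $s$ is retained, and evaluation at $p(s)$ is feasible in (2); the budget holds because $p_j(s)\le\bar b_j$. Thus $\sum_jr_j\bar x_j\ge\mathcal V(s)$.

Fix $j$ and a complete walk that visits $j$. Let $W$ be the sum of $\nu_a$ over the distinct items seen up to and including the first visit to $j$. The customer buys $j$ exactly when $j$ is drawn and no earlier item is. This has probability
$$\Big(1-\frac{W-\nu_j}K\Big)^K-\Big(1-\frac WK\Big)^K\ge\nu_j\Big(1-\frac WK\Big)^{K-1}.$$
The strong Markov property and Lemma 7.2 give
$$\mathbb E[W\mid\text{visit }j]\le\frac1{b_j}\sum_a\nu_ab_ah_j(a)\le\frac1{\Lambda b_j}\sum_a\bar x_ah_j(a)\le1 .$$
The function $(1-W/K)^{K-1}$ is convex and nonincreasing on $[0,K]$, and is at least $1/e$ at $W=1$. By Jensen's inequality,
$$\mathbb E\,p_j(\widehat s)\ge\frac{\nu_jb_j}{e}\ge\frac{\bar x_j}{e\Lambda(1+2\varepsilon)}\ge\frac{1-4\varepsilon}e\,\bar x_j .$$
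Multiply by $r_j$ and sum over $j$. ∎

The same constant arises in oblivious online contention resolution (Fu et al., 2022).

We have treated convex programs and matrix square roots as exactly computable. All feasible regions are explicitly bounded, so they can be solved with constraint and objective error $\zeta$ in time polynomial in $\log(1/\zeta)$. The identities in our analysis have coefficients of size $(nN/\varepsilon\gamma\mu)^{O(d)}$. Polynomially many bits therefore make the numerical error negligible.

## 8 Conclusion

Under Markov chain choice, span coverage determines which sales vectors a log identifies. Covering the optimal assortment suffices for vanishing regret. With its singletons also covered, the best polynomial-time ratio under a cardinality constraint is $1/e$. We have not optimized the polynomial factors in the sample sizes. It remains open whether a constant ratio is efficiently achievable without singleton coverage.

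## A Proof of Theoretical Results

### A.1 Proof of Theorem 5.2

(I) Choose $j\in s$ maximizing $C_j(s)$. For $v\in\mathbb R^{N+1}$ and small $t$, change only column $j$ of $G$ and entry $j$ of $m$:
$$G'_{aj}=G_{aj}+t(v_a-v_0),\qquad m'_j=m_j-tv_0 .$$
Set $\rho'=I-(G')^{-1}$ and $\lambda'=m'(G')^{-1}$. Since $\theta^*$ is interior, $\theta'\in\Theta$ for small $t$. We have $g'_k=g_k$ for $k\ne j$, and $G'_{jj}g'_j=G_{jj}g_j+tv$.

Put $t'=t/G'_{jj}$, which takes every sufficiently small value. Lemma 4.1 in the model $\theta'$ gives
$$\|p(S;\theta')-p(S)\|_1\le\frac4\gamma\,\mathbb 1\{j\in S\}\,|t'v^\top p(S)|,\qquad \|p(s;\theta')-p(s)\|_1\ge|t'v^\top p(s)|.$$
The second bound uses $t'v^\top p(s)=(g_j')^\top(p(s)-p(s;\theta'))$.

If $C(s)=\infty$, then $C_j(s)=\infty$ by (1). Taking $v\in\ker\Sigma_j$ with $v^\top p(s)\neq0$ proves the first claim.

Otherwise take $v$ with $v^\top\Sigma_jv=1$ and $(v^\top p(s))^2=C_j(s)\ge C(s)/|s|$. Every available choice has probability at least $\mu$ under $\theta^*$. Bounding KL by $\chi^2$, the $n$-sample divergence is at most $16n(t')^2/(\gamma^2\mu)$. Set $t'=\gamma\sqrt{\mu/(32n)}$ and apply Pinsker's inequality.

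(II) Let $(r_1,r_2)=(1,1/2)$ and $\Delta=\min\{1/4,\sqrt{C/(4n)}\}$. The two models have
$$\lambda_2=\tfrac14,\qquad\rho_{21}=\tfrac12\pm\Delta,\qquad\lambda_1=\tfrac12-\tfrac14\rho_{21},$$
and no other transitions between items. Log $\{1,2\}$ with probability $1/C$, and split the remaining probability equally between the singletons.

Both models have $b_1=1/2$ and $b_2=1/4$, so singletons do not distinguish them. The $n$-sample KL divergence is at most $2n\Delta^2/C\le1/2$. Also $\mathcal V(\{1\})=1/2$ and $\mathcal V(\{1,2\})=1/2\mp\Delta/4$. The two regrets of any assortment thus sum to at least $\Delta/4$. Le Cam's two-point bound gives expected regret at least $\Delta/16$ in one model. In both, $C(s^*)\le1/\pi(s^*)\le C$. ∎

### A.2 Proof of Theorem 5.3(II)

We use the following theorem (Arora et al., 1998; Raz, 1998; in regular form, Feige, 1998).

> **Label Cover.** For every $\xi>0$ there are finite alphabets $\mathcal X,\mathcal Y$ for which the following problem is NP-hard. The input is a simple biregular bipartite graph on $U\cup W$, with a map $\phi_{vw}:\mathcal X\to\mathcal Y$ on each edge. A labeling satisfies $(v,w)$ if $\phi_{vw}$ sends the label of $v$ to that of $w$. Distinguish YES instances, where some labeling satisfies all edges, from NO instances, where every labeling satisfies at most a fraction $\xi$.

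We construct many models that generate the same log. In the YES case, one covered assortment is optimal in all of them. In the NO case, every assortment performs poorly in a random one. The random colorings below follow Feige's partition systems, and the use of a random scale follows Drucker (2013).

**Step 1: items and log.** Fix integer constants $k,R,B,H\ge2$, let $L=B^H$, and let $Q$ be an integer of polynomial size. These are chosen at the end.

A *copy* is a triple $(v,l,i)\in U\times[L]\times[Q]$, with *level* $l$. Let $K=|U|LQ$ be the number of copies. An *item* is a copy together with a label in $\mathcal X$, so $N=K|\mathcal X|$. An item $j$ at level $l$ is assigned
$$b_j=K^{-l}/N,\qquad r_j=K^{l-L}.$$
Thus $r_jb_j=\varrho:=K^{-L}/N$ for every item.

Two items, with vertices $v,v'$ and labels $a,a'$, are *compatible* if they belong to different copies and $\phi_{vw}(a)=\phi_{v'w}(a')$ at every common neighbor $w$. The seller plans a uniformly random compatible pair, and stockouts occur with $\sigma=1/2$.

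**Step 2: models.** Call a rooted forest on the items *admissible* if both of the following hold:

- The children of each item $i$ have total $b$-value at most $b_i$.
- No item is an ancestor of an item compatible with it.

Such a forest defines a model. Set $\rho_{ij}=(1-\gamma)b_j/b_i$ if $j$ is a child of $i$, and $\rho_{ij}=0$ otherwise. Set $\lambda_j=b_j$ at roots and $\lambda_j=\gamma b_j$ elsewhere. Assumption 3.1 holds with $\mu=\gamma\varrho$. By induction from the roots, item $j$ is visited with probability exactly $b_j$.

Let $j\in s$. If $s$ contains no proper ancestor of $j$, then $p_j(s)=b_j$. If it contains one at distance $t$, then $p_j(s)\le\gamma tb_j$. Indeed, the walk must start at one of the $t$ items below that ancestor on the path to $j$, and each contributes at most $\gamma b_j$.

It follows that all admissible models generate the same explicitly known data law. In each of them, $\mathcal V(s)\le K\varrho$ for all $s\in\mathbb S$.

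In the YES case, let $s^*$ contain the correctly labeled item of every copy. These $K$ items are pairwise compatible. So $\mathcal V(s^*)=K\varrho$, and $s^*$ is optimal in every admissible model. Theorem 6.1, with $q=N^{-2}$, shows that $C^+(s^*)$ is polynomially bounded. If the forest were revealed, any $K$ of its leaves would be optimal.

**Step 3: a random forest.** Choose $t\in[H]$ uniformly, and divide $[L]$ into $B^t$ consecutive blocks of equal length. Write $I^-$ for the block preceding $I$. Each pair $(w,I)$ indexes a *group*. Make the following choices independently.

- Each group draws a uniformly random map $\chi:\mathcal Y\to\mathbb Z_k$.
- Unless $I$ is the first block, the group draws $k-1$ *blockers*, with roles $1,\dots,k-1$. Each is uniform among the copies whose vertex is adjacent to $w$ and whose level lies in $I^-$.
- Each copy $(v,l,i)$ draws a uniform neighbor $w$ of $v$. Unless it was drawn as a blocker, it joins the group $(w,I)$ with $l\in I$ as a *target*, with role $0$.

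If some copy is drawn twice as a blocker, use the edgeless forest. This has probability at most $(k|W|L)^2/Q$.

Otherwise each copy belongs to exactly one group. Give its item with label $a$ the *color* $\chi(\phi_{vw}(a))-\text{role}\in\mathbb Z_k$. For each group and color, build the following:

- A *trunk*: a path through the blockers' items of that color, in nondecreasing order of level from the root.
- For each target, a *branch*: a path through its items of that color. It hangs from the end of the trunk, or forms its own tree if the trunk is empty.

The end of a trunk has at most $K$ children, all at higher levels, so the first admissibility condition holds. Compatible items in one group have the same projection to $w$. If their roles differ, they have different colors. If both belong to targets, they lie on different branches. So the second condition holds too. The depth is at most $k|\mathcal X|$.

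**Step 4: revenue in the NO case.** Fix $s\in\mathbb S$. Let $Z$ count the items of $s$ with no proper ancestor in $s$. By Step 2,
$$\mathcal V(s)/(K\varrho)\le Z/K+\gamma k|\mathcal X|.$$
The trunks contribute at most $k|W|L$ to $Z$. A branch contributes at most one, and only if $s$ meets that branch and misses its trunk.

Choose a uniform copy $o_0$. Let $(w,I)$ be the group it drew, whether or not it joined. Let $o_1,\dots,o_{k-1}$ be that group's blockers. The *list* of a copy is the set of its labels offered in $s$. Let $Y_i\subseteq\mathcal Y$ be the projection to $w$ of the list of $o_i$, with $Y_i=\emptyset$ for absent blockers. For a color $c$, define the event
$$\mathcal E_c=\{c\in\chi(Y_0)\}\cap\bigcap_{i=1}^{k-1}\{c+i\notin\chi(Y_i)\}.$$
Then
$$\mathbb EZ/K\le\sum_c\mathbb P(\mathcal E_c)+2(k|W|L)^2/Q.\tag{4}$$

*The sets $Y_i$ are usually disjoint.* At most $K/R$ copies have lists longer than $R$, because $|s|\le K$. By biregularity, each $o_i$ equals any given copy with probability at most $1/K$. So one of the $k$ lists is longer than $R$ with probability at most $k/R$.

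Now fix $i\ne i'$. Condition on $t$, on $I$, and on the last two coordinates of $o_i$ and $o_{i'}$. This fixes two assignments of lists to $U$. The vertices of the two copies remain independent uniform neighbors of a uniform $w$.

Label each $v\in U$ by a uniform element of its first list. Label each $w$ by projecting a uniform element of the second list of a uniform neighbor. Use arbitrary labels for empty lists. The expected fraction of satisfied edges is at least
$$R^{-2}\,\mathbb P(\text{both lists have size at most }R\text{ and }Y_i\cap Y_{i'}\ne\emptyset).$$
This fraction is at most $\xi$. Hence the sets $Y_i$ fail to be pairwise disjoint with probability at most $k/R+k^2R^2\xi$.

*Disjoint sets are colored independently.* Let $\psi(Y)=1-(1-1/k)^{|Y|}$. For disjoint $Y_i$, the probability of $\mathcal E_c$ over $\chi$ is $\psi(Y_0)\prod_{i\ge1}(1-\psi(Y_i))$.

Given $(t,w,I)$, the copies $o_i$ are independent. Let $f_I$ be the average of $\psi$ over the projected lists of the copies adjacent to $w$ with level in $I$. Put $f_{I^-}=0$ for the first block. Then
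$$\mathbb P(\mathcal E_c)\le\mathbb E\big[f_I(1-f_{I^-})^{k-1}\big]+k/R+k^2R^2\xi.\tag{5}$$

*Consecutive blocks have similar averages.* Fix $w$. The blocks at scales $0,\dots,H$ form a $B$-ary tree. Along a uniformly random branch, their averages form a martingale in $[0,1]$. Its squared increments have total expectation at most one. So at a uniform scale,
$$\mathbb E|f_I-f_{\mathrm{parent}(I)}|\le H^{-1/2}.$$
The blocks $I$ and $I^-$ share a parent except with probability $1/B$. Hence $\mathbb E|f_I-f_{I^-}|\le1/B+2/\sqrt H$. Since $y(1-y)^{k-1}$ is maximized on $[0,1]$ at $y=1/k$,
$$\mathbb E\big[f_I(1-f_{I^-})^{k-1}\big]\le\frac1k\Big(1-\frac1k\Big)^{k-1}+\frac1B+\frac2{\sqrt H}.\tag{6}$$

Combining (4)–(6) gives
$$\frac{\mathbb E\,\mathcal V(s)}{K\varrho}\le\Big(1-\frac1k\Big)^{k-1}+\frac kB+\frac{2k}{\sqrt H}+\frac{k^2}R+k^3R^2\xi+\gamma k|\mathcal X|+\frac{2(k|W|L)^2}Q .$$
Choose $k$, then $B,H,R$, then $\xi$ (which fixes $\mathcal X$), then $\gamma$, and finally $Q=O_\varepsilon(|W|^2)$. These choices make the right side at most $1/e+\varepsilon/2$.

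**Step 5: the reduction.** Run the supposed algorithm on simulated data from the common law. Enforce its time bound, and replace any missing or infeasible output by $\emptyset$. Independently sample a forest, and compute $\mathcal V(\widehat s)/(K\varrho)\in[0,1]$ in its model.

The mean of this number is at least $1/e+\varepsilon$ in the YES case and at most $1/e+\varepsilon/2$ in the NO case. So $O(\varepsilon^{-2})$ repetitions decide Label Cover with bounded error. Since $L$ and $\gamma$ are constants, $N$, $1/\mu$ and $C$ are polynomial in the instance size. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

### A.3 Proof of Theorem 5.4

We adapt the adjusted-revenue greedy rule of Désir et al. (2020).

Let $F_s(a)$ be the expected revenue from $s$ when the walk starts at $a$. Let $F^*$ be the fixed point of the contraction $F\mapsto\max\{r,\rho F\}$, and put $s^\circ=\{j:r_j>(\rho F^*)_j\}$. Then $F_s\le F^*=F_{s^\circ}$ for all $s$. Since $\lambda>0$, optimality forces $F_{s^*}=F^*$, and hence $s^\circ\subseteq s^*$.

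Apply Lemma 7.1 with $\eta=\gamma^2\mu\varepsilon/(60N)$, taking $n$ large enough that $C_n\ge C$. Call $s$ *certified* if some probability vector $x^s$ on $s\cup\{0\}$ lies in $\bigcap_{j\in s}\mathcal B_j$. This is a linear feasibility problem, and every subset of $s^\circ$ is certified. By Lemma 4.1(II), $x^s$ estimates $\mathcal V(s)$ and each $p_j(s)$ to within $2N\eta/\gamma\le\mu/2$.

For $j\notin s$, the adjusted revenue is
$$\tilde r_j=r_j-F_s(j)=\frac{\mathcal V(s\cup\{j\})-\mathcal V(s)}{p_j(s\cup\{j\})}\in[-1,1].$$
The denominator is at least $\mu$. So when both sets are certified, the plug-in estimate has error at most $\zeta=12N\eta/(\gamma\mu)=\gamma\varepsilon/5$.

Start from $s=\emptyset$. Among the items $j\notin s$ with $s\cup\{j\}$ certified, add the one with the largest estimate, provided that estimate exceeds $4\zeta/\gamma$. Stop when there is no such item.

We claim that $s\subseteq s^\circ$ throughout. Suppose this holds now, and let $\Delta=\max(\{0\}\cup\{\tilde r_j:j\in s^\circ\setminus s\})$. Stopping the walk on $s^\circ\cup\{0\}$ shows that $F^*-F_s\le\Delta$.

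An added item $j$ has $\tilde r_j>3\zeta/\gamma$ and $\tilde r_j\ge\Delta-2\zeta$. Whether or not $\Delta\le3\zeta/\gamma$, it follows that $\tilde r_j>(1-\gamma)\Delta$. Therefore
$$(\rho F^*)_j\le F_s(j)+(1-\gamma)\Delta<r_j,$$
so $j\in s^\circ$. At termination $\Delta\le5\zeta/\gamma=\varepsilon$, which bounds the regret. ∎

### A.4 Proof of Theorem 6.1

Fix $j\in s\subseteq s^*$ and $v\in\mathbb R^{N+1}$. Subtracting a multiple of $g_j$ from $v$ changes neither $v^\top p(s)$ nor $v^\top\Sigma_jv$. Since $g_j(j)-g_j(0)=1$, we may assume $v_j=v_0$.

For a planned assortment $T\ni j$, put
$$M=\max_{a\in T}|v_a-v_0|,\qquad E_T^2=\mathbb E\big[(v^\top p(S))^2\mid T,\ j\in S\big].$$
If $M>0$, it is attained at some $k\ne j$. Let $S\subseteq T\setminus\{k\}$, and let $A$ be the choice from $S$ of a walk started at $k$. Then
$$\big|v^\top p(S\cup\{k\})-v^\top p(S)\big|=p_k(S\cup\{k\})\,\big|(v_k-v_0)-\mathbb E(v_A-v_0)\big|\ge\mu\gamma M,$$
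because $A=0$ with probability at least $\gamma$. Averaging over the availability of $k$ gives $E_T^2\ge\sigma(1-\sigma)\mu^2\gamma^2M^2$.

Also $|v_0|\le E_T+M$. Hence
$$\max_{a\in T}|v_a|\le E_T+2M\le\frac{3E_T}{\mu\gamma\sqrt{\sigma(1-\sigma)}}.$$

Let $i\in s$ maximize $|v_i|$. Since $v_0=v_j$, we have $|v^\top p(s)|\le|v_i|$. Restricting to plans that contain both $i$ and $j$ yields
$$v^\top\Sigma_jv\ge\tfrac19\,q\,\sigma(1-\sigma)^2\mu^2\gamma^2\,(v^\top p(s))^2 .$$
Apply (1) to $s$ and to its singletons. ∎

### A.5 Proof of Lemma 7.1

Each assortment may appear only once, so we first forecast the logged sales vectors. We use a residual update in the style of Kakade et al. (2011), analyzed as online gradient descent (Zinkevich, 2003).

Let $\mathcal M=\{M\in[0,1/\mu]^{N\times N}:M+M^\top\succeq\gamma I\}$. This convex set has Frobenius diameter at most $N/\mu$. By Lemma B.2(II), it contains the matrix $M^*_{ja}=h_j(a)/b_j$.

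Start with $M_1=I$. At time $t$, let $z_t\in\mathbb R^N$ be the unique vector supported on $S_t$ with $(M_tz_t)_j=1$ for $j\in S_t$. Since $\frac\gamma2\|z_t\|_2^2\le z_t^\top M_tz_t=\sum_jz_{tj}$, we have $\|z_t\|_2\le2\sqrt N/\gamma$.

Let $a_t\in\{0,1\}^N$ indicate the purchased item, and set $J_t=(z_t-a_t)z_t^\top$. Then $\|J_t\|_F\le6N/\gamma^2$. Update
$$M_{t+1}=\operatorname{Proj}_{\mathcal M}\Big(M_t+\frac{\gamma^2}{6\mu\sqrt n}J_t\Big).$$
Telescoping $\|M_t-M^*\|_F^2$ gives
$$\sum_t\langle J_t,M^*-M_t\rangle\le\frac{6N^2\sqrt n}{\mu\gamma^2}.$$

Let $\Delta_t$ be $z_t$ minus the item coordinates of $p(S_t)$. By Lemma 4.1(I), the vectors $(M^*-M_t)z_t$ and $M^*\Delta_t$ agree on $S_t$. So, given the past and $S_t$, the $t$-th summand has mean
$$\Delta_t^\top M^*\Delta_t\ge\tfrac\gamma2\|\Delta_t\|_2^2 .$$
Each summand is at most $6N^2/(\mu\gamma^2)$ in absolute value.

Put $\widehat p_t=(1-\sum_jz_{tj},\,z_t)$, so that $\|\widehat p_t-p(S_t)\|_2^2\le(N+1)\|\Delta_t\|_2^2$. By Azuma's inequality, with probability at least $1-\delta/2$,
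$$\frac1n\sum_t\|\widehat p_t-p(S_t)\|_2^2\le\tau:=\frac{c_1N^3}{\mu\gamma^3}\sqrt{\frac{\log(2N/\delta)}n},\tag{7}$$
where $c_1$ is a large absolute constant. Entrywise Hoeffding bounds show that, with probability at least $1-\delta/2$, for all $j$,
$$\Sigma_j\preceq\frac1n\sum_{t:j\in S_t}p(S_t)p(S_t)^\top+\tau I.\tag{8}$$

Define
$$\widehat\Sigma_j=\frac1n\sum_{t:j\in S_t}\widehat p_t\widehat p_t^\top+\tau I,\qquad C_n=\frac{\eta^2}{6(N+1)^2\tau},$$
and let the $\ell_{ji}$ be the rows of $(3C_n\widehat\Sigma_j)^{-1/2}$.

Lemma 4.1(I) and (7) give $g_j^\top\widehat\Sigma_jg_j\le2(N+1)\tau$. So the coefficient vector $(3C_n\widehat\Sigma_j)^{1/2}g_j$ has $\ell_1$-norm at most $\eta$. This proves (I).

By (7) and (8), $\Sigma_j\preceq3\widehat\Sigma_j$. By (1), $p(s)^\top\widehat\Sigma_j^{-1}p(s)\le3C(s)$ for $j\in s$. This proves (II). ∎

## B Technical Lemmas

**Lemma B.1.** *With probability at least $1-\delta$, we have $\theta^*\in\Omega_n$ and $\sup_{\theta\in\Omega_n}\mathbb E_S\|p(S;\theta)-p(S)\|_1^2\lesssim\alpha_n$.*

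*Proof.* This is the standard bracketing argument (Wong and Shen, 1995).

Let $\zeta=1/(n(N+1))$. Round the entries of $\lambda$ and $\rho$ down to multiples of $\gamma\zeta/(2N)$, obtaining $\theta'\in\Theta$. A walk uses at most $2/\gamma$ random draws in expectation. By coupling, rounding changes each choice probability by at most $\zeta$. So the bracket $u(s)=p(s;\theta')+\zeta\mathbf 1$ dominates $p(s;\theta)$ and has total mass $1+1/n$.

For large $c_0$, the number of brackets is at most $\delta e^{n\alpha_n}/(2e)$. Let $\beta(u)=\mathbb E_S\sum_a\sqrt{u_a(S)p_a(S)}$. By Markov's inequality and a union bound, with probability at least $1-\delta$ every bracket satisfies
$$\prod_t\frac{u_{A_t}(S_t)}{p_{A_t}(S_t)}\le e^{n\alpha_n},\qquad\prod_t\sqrt{\frac{u_{A_t}(S_t)}{p_{A_t}(S_t)}}\le e^{n\alpha_n}\beta(u)^n .$$

The first inequality gives $\theta^*\in\Omega_n$. For the bracket of any $\theta\in\Omega_n$, the first product is at least $e^{-n\alpha_n}$. The second inequality then gives $\beta(u)\ge1-3\alpha_n/2$. Hence
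$$\mathbb E_S\|\sqrt u-\sqrt p\|_2^2=2+1/n-2\beta(u)\le4\alpha_n.$$
Finally, $\|u-p\|_1^2\le6\|\sqrt u-\sqrt p\|_2^2$ and $\|u(S)-p(S;\theta)\|_1=1/n$. ∎

**Lemma B.2 (Energy Identity).** *Suppose Assumption 3.1 holds. For $x\in\mathbb R^N$, let $u_j=\sum_ah_j(a)x_a/b_j$. Let $\Phi$ be a polynomial with $\Phi(0)=0$, and define*
$$D(u,v)=\Phi(u)-\Phi(v)-\Phi'(v)(u-v),\qquad E_j=\lambda_jD(0,u_j)+\sum_im_i\rho_{ij}D(u_i,u_j).$$

*(I) For every $k$, $\;m_k\Phi(u_k)=\sum_jG_{jk}\,[x_j\Phi'(u_j)-E_j]$.*

*(II) $\sum_jx_ju_j\ge\frac\gamma2\|x\|_2^2$.*

*Proof.* We have $m_ju_j=\sum_ax_aG_{aj}$, so $x_j=m_ju_j-\sum_im_i\rho_{ij}u_i$. Since $m_j=\lambda_j+\sum_im_i\rho_{ij}$,
$$x_j=\lambda_ju_j+\sum_im_i\rho_{ij}(u_j-u_i).\tag{9}$$
Multiply by $\Phi'(u_j)$ and use $\Phi'(v)(v-u)=\Phi(v)-\Phi(u)+D(u,v)$. This gives
$$x_j\Phi'(u_j)-E_j=m_j\Phi(u_j)-\sum_im_i\Phi(u_i)\rho_{ij}.\tag{10}$$
Multiplying by $G_{jk}$ and summing over $j$ proves (I), because $(I-\rho)G=I$.

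For (II), take $\Phi(u)=u^2/2$. Summing (10) over $j$ gives $\sum_jx_ju_j\ge\sum_jE_j$. Cauchy–Schwarz in (9) gives $x_j^2\le2m_jE_j$, and $m_j\le1/\gamma$. ∎
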